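# Responsibility beyond Rewritability: A Dichotomy for $\mathcal{ELH}$ Instance Queries over Acyclic Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted sums of minimal supports (WSMS) measure how much each fact contributes to a query answer. They can be computed in polynomial time for UCQ-rewritable ontology-mediated queries, whereas the recursive axiom $\exists r.A\sqsubseteq A$ already causes #P-hardness. That hardness relies on cycles in the data, which relations such as parthood do not have. We classify the data complexity of WSMS computation for all $\mathcal{ELH}$ instance queries, when an arbitrary fixed set of roles is jointly acyclic in the data. The criterion is a parameter that we call cut sensitivity. If it is finite, every WSMS with polynomial-time weights is computable in polynomial time. If it is infinite, the standard WSMS is not, unless FPT = #W[1]. For TBoxes without $\top$ on left-hand sides, we obtain a decidable dichotomy between FP and #P-hardness. When no role is assumed acyclic, the standard WSMS is #P-hard for every $\mathcal{ELH}$ instance query that is not UCQ-rewritable.

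## 1 Introduction

Responsibility measures explain a query answer by giving every fact a numerical score. The best known of them, the drastic Shapley value, is #P-hard in data complexity for simple conjunctive queries (Livshits et al. 2021). Bienvenu, Figueira and Lafourcade (2025a) proposed *weighted sums of minimal supports* (WSMS) as an alternative, and then studied them for ontology-mediated queries (OMQs) (2025b). They showed that rewritability into a union of conjunctive queries (UCQ), possibly with inequalities, gives polynomial data complexity, while the axiom $\exists r.A\sqsubseteq A$ gives #P-hardness. They conjectured that every non-rewritable OMQ is #P-hard.

This seems to put recursive $\mathcal{EL}$ ontologies out of reach. However, the hardness comes from counting simple paths in graphs with cycles, and ontologies often recurse along hierarchies. The running example of that paper propagates a property from ingredients to dishes, and no dish is its own ingredient. We therefore ask which recursive OMQs become tractable when some roles are known to be acyclic.

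The answer is sensitive to small changes in the ontology. For the query $A(c)$ on acyclic data, our results give the following.

| | Axioms | Standard WSMS |
|---|---|---|
| $\mathcal T_1$ | $\exists r.A\sqsubseteq A$ | in FP |
| $\mathcal T_2$ | $\exists r.A\sqcap\exists s.B\sqsubseteq A$ | #P-hard |
| $\mathcal T_3$ | $\exists r.A\sqcap\exists s.\top\sqsubseteq A$ | in FP |
| $\mathcal T_4$ | $\mathcal T_3$ and $\exists s.A\sqsubseteq A$ | not in FP unless FPT = #W[1] |

All four OMQs fall in the same case of the trichotomy of Lutz and Sabellek (2017) for query evaluation.

### Contributions

Our main result classifies every $\mathcal{ELH}$ instance query, for every set $\Gamma$ of roles assumed jointly acyclic (Theorem 2). Assuming FPT ≠ #W[1], the standard WSMS is tractable exactly when the *cut sensitivity* of the query is finite. If $\top$ occurs in no left-hand side, the hard cases are #P-hard and the classification is decidable (Theorem 3). Taking $\Gamma=\emptyset$ yields the conjecture above for all $\mathcal{ELH}$ instance queries (Corollary 4).

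The algorithm applies to every monotone query of finite cut sensitivity that is definable in monadic second-order logic (MSO) (Theorem 6). The closest earlier result is due to de Oliveira Oliveira (2013), who counts MSO-definable unions of boundedly many directed paths in acyclic digraphs, and in some more general ones. His theorem handles supports like those of $\mathcal T_1$, but not those of $\mathcal T_3$, which can cross a cut arbitrarily often. Our algorithm instead forgets individuals that may still matter, and cancels the resulting errors by inclusion–exclusion.

The lower bounds use frontiers of trees (Nešetřil and Tardif 2000; ten Cate and Dalmau 2022), expansions into homomorphism counts (Curticapean, Dell and Marx 2017), and fractures (Roth, Schmitt and Wellnitz 2021). In related work, Thapa and Staab (2026) connect minimal supports of recursive Datalog queries with causality. The interaction width of Bienvenu, Figueira and Lafourcade (2026) is a different parameter from ours, designed for the combined complexity of relevance in DL-Lite.

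### Organization

Section 2 fixes notation, and Section 3 defines cut sensitivity and states the main results. Section 4 gives the algorithm. Sections 5 and 6 treat two kinds of OMQs, called wide and narrow, and complete the classification. Section 7 concludes.

## 2 Preliminaries

**Description logic knowledge bases.** $\mathcal{EL}$ concepts are built from $\top$ and concept names using $\sqcap$ and $\exists r$. An $\mathcal{ELH}$ TBox is a finite set of inclusions between such concepts or between role names. An ABox is a finite set of assertions $B(x)$ and $r(x,y)$. We call $x$ the *subject* of these assertions and $y$ the *object*. An individual that is the subject of no assertion is a *sink*.

Let $\Gamma$ be a set of role names. A *$\Gamma$-order* of an ABox is a linear order $\prec$ on individuals such that $x\prec y$ for every assertion $r(x,y)$ with $r\in\Gamma$. An ABox is *$\Gamma$-acyclic* if it has a $\Gamma$-order. Roles outside $\Gamma$ are unrestricted.

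**Queries.** An *$\mathcal{ELH}$ instance query* is an OMQ $Q=(\mathcal T,A(c))$, where $\mathcal T$ is an $\mathcal{ELH}$ TBox, $A$ a concept name and $c$ an individual. We write $S\models Q$ if $(S,\mathcal T)\models A(c)$. We only consider assertions over the finite signature of $Q$, since others lie in no minimal support. Homomorphisms between ABoxes fix $c$, and therefore preserve $Q$.

Let $\mathrm{sub}$ consist of $\top$, $A$ and the subconcepts of $\mathcal T$. The *type* $\mathrm{tp}_S(x)$ is the set of concepts of $\mathrm{sub}$ entailed at $x$. A *tree* is an ABox whose role assertions are the edges of a tree directed away from its root. Homomorphisms between trees preserve roots, and the root is read as $c$ when we evaluate $Q$. We write $\mathrm{tp}(P)$ for the type of the root of $P$. Two facts are standard (cf. Baader, Brandt and Lutz 2005; Lutz and Sabellek 2017).

- **(F1)** There is a computable monotone function $\delta$ such that $\mathrm{tp}_S$ is the least solution of
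$$\mathrm{tp}(x)=\delta\big(\{B\mid B(x)\in S\},\ \{(r,E)\mid r(x,y)\in S,\ E\in\mathrm{tp}(y)\}\big).$$
- **(F2)** $S\models Q$ iff some tree $P$ with $P\models Q$ maps homomorphically to $S$.

**Responsibility measures.** An ABox $S$ is a *support* if $S\models Q$, and a *minimal support* if no proper subset is also a support. Let $\Phi(S)=1$ if $S$ is a minimal support, and $\Phi(S)=0$ otherwise. Given a weight function $w:\mathbb N^2\to\mathbb Q$, the score of $\alpha\in\mathcal A$ is
$$\sum_{S\subseteq\mathcal A,\ \alpha\in S}\Phi(S)\,w(|S|,|\mathcal A|).$$
We write $\mathrm{SVC}^w_{Q,\Gamma}$ for the problem of computing this score on $\Gamma$-acyclic ABoxes. The standard WSMS has $w(k,n)=1/k$, and its problem is $\mathrm{SVC}^{\mathsf{ms}}_{Q,\Gamma}$. We call $w$ *tractable* if $w(k,n)$ is computable in time polynomial in $k+n$. As in (Bienvenu, Figueira and Lafourcade 2025b), there are no exogenous facts.

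**Monadic second-order logic.** By (F1), $Q$ is MSO-definable. So are $\Gamma$-acyclicity, the property "$Q$ holds after deleting some assertion", and hence $\Phi$. Fix a quantifier rank sufficient for these properties and for "$x$ is a subject".

A *pointed* ABox has a tuple of distinguished individuals, which always includes $c$. They need not occur in assertions. Its *theory* is the set of MSO sentences of the fixed rank that it satisfies. We use the composition theorem (see Makowsky 2004).

- **(F3)** For each tuple length there are finitely many theories. The theory after forgetting a distinguished individual is computable from the original theory. The theory of the union of two pointed ABoxes, glued only along specified distinguished individuals, is computable from their theories.

**Complexity.** #P-hardness refers to polynomial-time Turing reductions. Counting perfect matchings in bipartite graphs and counting simple paths between two vertices of a digraph are #P-hard (Valiant 1979).

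An *$H$-coloured graph* is a graph $G$ with a homomorphism to the graph $H$. We use the following result (Dalmau and Jonsson 2004; Curticapean and Marx 2014).

- **(F4)** Let $\mathcal H$ be a recursively enumerable class of graphs of unbounded treewidth. Given $H\in\mathcal H$ and an $H$-coloured graph $G$, counting the colour-preserving homomorphisms $H\to G$ is #W[1]-hard with parameter $|H|$.

## 3 Cut Sensitivity

### 3.1 Cuts of an ABox

A *cut* is a pair $(U,V)$ of disjoint sets of assertions such that, in some $\Gamma$-order of $U\cup V$, every subject of $U$ is $\preceq$ every subject of $V$. Let $Y$ be the set of individuals other than $c$ that occur in both $U$ and $V$.

For a set $I$ of individuals other than $c$, let $U^I$ be $U$ with each $y\in I$ renamed to a fresh copy. Then $(U^I,V)$ is again a cut: place each copy immediately before its original. For $J\subseteq Y$, the *gluing*
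$$U\oplus_J V\ :=\ U^{Y\setminus J}\cup V$$
joins the two sides only at $c$ and $J$. Each cut thus defines a Boolean function $J\mapsto\Phi(U\oplus_JV)$.

The *block sensitivity* of a function $f:2^Y\to\{0,1\}$ is the largest $N$ for which there are a set $J$ and pairwise disjoint blocks $Z_1,\dots,Z_N$ with $f(J\mathbin{\triangle} Z_i)\ne f(J)$ for all $i$ (Nisan 1991). The *cut sensitivity* $\mathrm{cs}_\Gamma(Q)$ is the supremum of the block sensitivities of the functions defined by cuts. It measures how many independent changes to the contact between the two sides can each affect being a minimal support.

**Example 1.** Take $\mathcal T_4$, $\Gamma=\{r,s\}$ and $c=x_1$. Let $U$ consist of an $r$-path $x_1,\dots,x_N,y_0$ and the assertions $s(x_i,y_i)$ for $1\le i\le N$. Let $V$ consist of an $r$-path $y_0,\dots,y_N$, the assertion $A(y_N)$, and $s(y_j,z_j)$ for $0\le j<N$. Gluing at $y_0$ alone gives a minimal support. Gluing additionally at any other $y_i$ makes $r(x_N,y_0)$ redundant. The cut sensitivity is therefore infinite. △

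### 3.2 Theorem Statement and Proof Idea

**Theorem 2.** *Let $Q$ be an $\mathcal{ELH}$ instance query and $\Gamma$ a set of role names.*

1. *If $\mathrm{cs}_\Gamma(Q)$ is finite, then $\mathrm{SVC}^w_{Q,\Gamma}\in\mathrm{FP}$ for every tractable $w$.*
2. *Otherwise, $\mathrm{SVC}^{\mathsf{ms}}_{Q,\Gamma}\notin\mathrm{FP}$ unless FPT = #W[1].*

**Theorem 3.** *Let $Q$ be an $\mathcal{ELH}$ instance query whose TBox has no $\top$ in any left-hand side. Then $\mathrm{SVC}^w_{Q,\Gamma}\in\mathrm{FP}$ for every tractable $w$, or $\mathrm{SVC}^{\mathsf{ms}}_{Q,\Gamma}$ is #P-hard. The case that applies can be computed from $Q$ and $\Gamma$.*

**Corollary 4.** *On unrestricted ABoxes, computing the standard WSMS is #P-hard for every $\mathcal{ELH}$ instance query that is not UCQ-rewritable.*

Finite cut sensitivity bounds the degrees of the functions defined by cuts. This gives a linear identity that lets a dynamic program forget individuals.

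For hardness, we examine the most general trees that entail $Q$. If they branch without bound, or recurse through a role outside $\Gamma$, pumping them gives #P-hardness. Otherwise each derivation crosses a cut only boundedly often. Infinite cut sensitivity then provides many interchangeable connections across a cut, which we rearrange into a pattern of large treewidth.

## 4 Tractability Result

In this section, $Q$ is any monotone MSO-definable Boolean query over a finite signature of concept names, role names and the constant $c$. Assume that $\mathrm{cs}_\Gamma(Q)$ is finite, and put $W=\mathrm{cs}_\Gamma(Q)^3$.

**Lemma 5.** *For every cut $(U,V)$ and every set $Z$ of $W+1$ individuals other than $c$,*
$$\Phi(U\cup V)=\sum_{\emptyset\ne I\subseteq Z}(-1)^{|I|+1}\,\Phi(U^I\cup V).$$

*Proof.* We show that $\sum_{I\subseteq Z}(-1)^{|I|}\Phi(U^I\cup V)=0$. If some $z\in Z$ is not in $Y$, renaming it changes nothing up to isomorphism, so the terms cancel in pairs.

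Suppose $Z\subseteq Y$. A Boolean function of block sensitivity $k$ has a decision tree of depth at most $k^3$ (Beals et al. 2001). Hence $J\mapsto\Phi(U\oplus_JV)$ is a multilinear polynomial of degree at most $W$. Each monomial omits a variable of $Z$, and so contributes zero to the alternating sum. ∎

The coefficients in this identity do not depend on $V$. We can therefore apply it before knowing how a partial support will be completed.

**Theorem 6.** *If $Q$ is monotone and MSO-definable and $\mathrm{cs}_\Gamma(Q)$ is finite, then the minimal supports of each size in a $\Gamma$-acyclic ABox can be counted in polynomial time. Moreover, $\mathrm{SVC}^w_{Q,\Gamma}\in\mathrm{FP}$ for every tractable $w$.*

*Proof.* Fix a $\Gamma$-order of $\mathcal A$, and sort its assertions $\alpha_1,\dots,\alpha_m$ by subject. An individual of an ABox $U$ is *live* if it occurs in $\mathcal A$ and differs from $c$. For $i=0,\dots,m$, we construct a formal integer combination $\sum_U\lambda_U U$ of ABoxes with three properties.

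1. Each $(U,\{\alpha_{i+1},\dots,\alpha_m\})$ is a cut, under an order extending the fixed one.
2. Each $U$ has at most $W$ live individuals.
3. For every $k$ and every $V\subseteq\{\alpha_{i+1},\dots,\alpha_m\}$,
$$\sum_{S\subseteq\{\alpha_1,\dots,\alpha_i\},\ |S|=k}\Phi(S\cup V)\ =\sum_{|U|=k}\lambda_U\,\Phi(U\cup V).$$

Start with the empty ABox. To advance from $i$ to $i+1$, replace each $U$ by $U+(U\cup\{\alpha_{i+1}\})$. This preserves properties 1 and 3, and each term now has at most $W+2$ live individuals.

Whenever a term $U$ has more than $W$ live individuals, choose a set $Z$ of $W+1$ of them and replace $U$ by $\sum_{\emptyset\neq I\subseteq Z}(-1)^{|I|+1}U^I$. This preserves property 1 and, by Lemma 5, property 3. Each new term has fewer live individuals, so two rounds restore property 2.

The algorithm does not store $U$ itself. It stores a *summary*, consisting of $|U|$, the live individuals, and the theory of $U$ pointed by $c$ and those individuals. By (F3), the summaries produced in a step depend only on the previous summary, provided $Z$ is chosen by a fixed rule. We may therefore add up the coefficients of terms with equal summaries.

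There are $O(m^{W+1})$ summaries. Each step multiplies $\sum|\lambda_U|$ by at most a constant, so the coefficients have $O(m)$ bits. At the end, property 3 with $V=\emptyset$ gives the required counts, because the summary determines $\Phi(U)$.

Subtracting the counts for $\mathcal A\setminus\{\alpha\}$ from those for $\mathcal A$ gives the number of minimal supports of each size that contain $\alpha$, and hence its score. ∎

## 5 Intractability of Wide OMQs

From now on, $Q$ is an $\mathcal{ELH}$ instance query.

### 5.1 Critical Trees

Let $P$ be a tree whose root has edges labelled $r_1,\dots,r_m$ to subtrees $P_1,\dots,P_m$. Its *frontier* $\mathrm{Fr}(P)$ has one member for each assertion at the root.

- For a concept assertion, delete that assertion.
- For the $i$-th edge, delete it together with $P_i$, and attach every member of $\mathrm{Fr}(P_i)$ to the root by an $r_i$-edge.

A *section* of a homomorphism $g:P'\to P$ is a homomorphism $\sigma:P\to P'$ with $g\circ\sigma=\mathrm{id}$. The following lemma records familiar properties of frontiers in the form we need.

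**Lemma 7.** *Let $P$ be a tree.*

1. *Every member of $\mathrm{Fr}(P)$ maps to $P$.*
2. *Replacing a subtree $M$ of $P$ by a member of $\mathrm{Fr}(M)$ gives a tree that maps to a member of $\mathrm{Fr}(P)$.*
3. *If a homomorphism of trees $g:P'\to P$ has no section, then $P'$ maps to a member of $\mathrm{Fr}(P)$.*

*Proof.* Items 1 and 2 follow directly by induction on $P$. For item 3, if the root of $P'$ lacks a concept assertion of the root of $P$, use the member that deletes it. Otherwise there is an $i$ such that $g$ has no section on any of the child subtrees that it sends to $P_i$, since such sections could be combined. By induction, these subtrees all map to members of $\mathrm{Fr}(P_i)$. So $P'$ maps to the member for the $i$-th edge. ∎

A tree $P$ is *critical* if $P\models Q$ and no member of $\mathrm{Fr}(P)$ entails $Q$. By Lemma 7(3), every homomorphism from a tree entailing $Q$ to a critical tree has a section. The *state* of $P$ is the pair
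$$\big(\mathrm{tp}(P),\ \{\mathrm{tp}(P')\mid P'\in\mathrm{Fr}(P)\}\big).$$
There are finitely many states, and the state determines whether $P$ is critical.

**Lemma 8.**

1. *$S\models Q$ iff a critical tree maps to $S$. In particular, every minimal support is the image of a critical tree.*
2. *Critical trees are minimal supports.*
3. *There is a computable $\Delta$ such that, in every minimal support, each individual is the subject of at most $\Delta$ assertions.*
4. *Replacing a subtree by a tree with the same state preserves the state of the whole tree.*

*Proof.* (1) Start from the tree given by (F2), and pass to a frontier member entailing $Q$ as long as there is one. To see that this terminates, let $\nu(P)$ be the number of concept assertions at the root plus $\sum_i(\nu(P_i)+1)!$. We have $|\mathrm{Fr}(P)|\le\nu(P)$ and $k\cdot k!<(k+1)!$. By induction, $\nu$ is therefore smaller on every frontier member.

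(2) Delete an assertion with subject $v$. The part still reachable from the root is contained in a tree obtained as in Lemma 7(2), by replacing the subtree at $v$. It thus does not entail $Q$.

(3) Compute the types by iterating (F1). For each $x$ and each pair $(r,E)$, retain one assertion $r(x,y)$ for which $E$ enters the type of $y$ earliest, if there is any. Deleting all other role assertions changes no stage of the iteration.

(4) By (F1), the state of a tree is determined by the assertions at its root and the states of its child subtrees. ∎

The *trunk* of a tree consists of its subjects and the edges between them. The remaining edges lead to sinks and are called *pendant*. We call $Q$ *narrow* (for $\Gamma$) if there is a $b\ge1$ such that the trunk of every critical tree has

- at most $b$ leaves, and
- at most $b$ edges whose role is outside $\Gamma$.

Otherwise, $Q$ is *wide*. By Lemma 8, the critical trees form an effectively regular tree language. Narrowness is therefore decidable, for instance by Parikh's theorem.

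A *context* $C$ is a tree with a distinguished sink, its *hole*. We write $C[M]$ for the result of plugging the tree $M$ into the hole. If $C_0[C[M]]$ is critical and $C[M]$ has the same state as $M$, then $C_0[C^n[M]]$ is critical for every $n\geq0$.

### 5.2 Trunks with Many Leaves

The next reduction recovers sizes by padding and solving a linear system, a method familiar from Livshits et al. (2021).

**Proposition 9.** *If the trunks of critical trees have unboundedly many leaves, then $\mathrm{SVC}^{\mathsf{ms}}_{Q,\Gamma}$ is #P-hard.*

*Proof.* Degrees are bounded, so some trunk has a path with more branching nodes than there are states. Two of these nodes root subtrees with the same state. Pumping between them gives critical trees $P_n=C_0[C^n[M]]$, where $C$ contains a trunk leaf off the path to its hole.

Let $R$ be the subtree at that leaf, and $s$ the role of the edge entering it. Then $|R|\ge1$, and $P_n$ contains disjoint copies $R_1,\dots,R_n$ of $R$ with distinct parents $x_1,\dots,x_n$.

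Let $G\subseteq[n]\times[n]$ be a bipartite graph and let $t\ge1$. Build an acyclic ABox $D_t$ from $P_{n+t}$ as follows.

- Delete $R_1,\dots,R_n$ and the edges entering them. Call what remains the *base*.
- Add fresh copies $R'_1,\dots,R'_n$ of $R$.
- For each $(i,j)\in G$, add an $s$-edge from $x_i$ to the root of $R'_j$.

For a function $f:[n]\to[n]$ contained in $G$, let $S_f$ consist of the base, the edges chosen by $f$, and the copies $R'_{f(i)}$. It is an image of $P_{n+t}$, and hence a support.

Conversely, let $S\subseteq D_t$ be a support. Its unravelling from $c$ is a finite tree that entails $Q$. This tree maps to $P_{n+t}$, by sending the copies entered from $x_i$ to $R_i$. The map has a section, so $S$ contains some $S_f$. The sets $S_f$ are pairwise incomparable, and are thus exactly the minimal supports.

We have $|S_f|=k_t+|R|\cdot|\mathrm{im}f|$, where $k_t=|P_{n+t}|-n|R|$ increases strictly with $t$. Let $N_j$ count the functions $f$ with $|\mathrm{im}f|=j$. Any assertion of the base has score
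$$\sum_{j=1}^n\frac{N_j}{k_t+j|R|}.$$
For $t=1,\dots,n$, these equations have a Cauchy matrix, which is invertible. We thus recover $N_n$, the number of perfect matchings of $G$. ∎

**Example 10.** Proposition 9 applies to $\mathcal T_2$. On acyclic data, a minimal support consists of an $r$-path from $c$ to an assertion $A(x)$, with one pair $s(v,y),B(y)$ for each earlier node $v$. These choices are easily counted by dynamic programming. So the total number of minimal supports is computable in polynomial time, although the scores are #P-hard. The difficulty is that shared assertions $B(y)$ change the size of a support. △

### 5.3 Recursion through Unrestricted Roles

**Proposition 11.** *If $Q$ is wide, then $\mathrm{SVC}^{\mathsf{ms}}_{Q,\Gamma}$ is #P-hard.*

*Proof.* By Proposition 9, we may assume that trunks have boundedly many leaves. Some trunk path then has more edges outside $\Gamma$ than there are states. Two of these edges lead to subtrees with the same state. This gives a critical tree $C_0[C[M]]$, where $C[M]$ and $M$ have the same state $(\tau,\mathcal F)$ and the hole of $C$ is entered by a role $r\notin\Gamma$.

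The tree $C_0[M]$ is critical as well. By Lemma 7(2), it follows that
$$M\text{ maps to no member of }\mathrm{Fr}(M).\tag{1}$$

Let $G$ be a digraph with distinct vertices $v_0,v_1$, where $v_1$ has no outgoing edge. Build an ABox $D$ as follows.

- For $v\ne v_1$, let $D_v$ be a copy of $C$ without its hole and the edge entering it. Let $D_{v_1}$ be a copy of $M$.
- For each edge $(u,v)$ of $G$, add a *connecting* $r$-edge from the former parent of the hole in $D_u$ to the root of $D_v$.
- Add $C_0$, identifying its hole with the root of $D_{v_0}$.

Every cycle uses a connecting edge, so $D$ is $\Gamma$-acyclic. Each simple path from $v_0$ to $v_1$ determines a support isomorphic to some $C_0[C^n[M]]$. These supports are pairwise incomparable. We show that every support $S\subseteq D$ contains one of them.

Call $u$ *good* if $S$ contains all the parts $D_v$ and connecting edges along some path from $u$ to $v_1$. Let $P$ be a tree that maps to $S$ with its root sent to the root of $D_u$. We claim that $\mathrm{tp}(P)\subseteq\tau$, and that $\mathrm{tp}(P)$ is contained in a member of $\mathcal F$ if $u$ is not good.

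For $u=v_1$, the tree maps to $M$, and the claim follows from Lemma 7(3). For $u\ne v_1$, we use induction on $P$. Consider the maximal subtrees of $P$ that are entered through connecting edges. Replace those at good vertices by $M$. Replace each of the others by a member of $\mathrm{Fr}(M)$ whose type contains its own.

By induction and (F1), the resulting tree $P'$ satisfies $\mathrm{tp}(P)\subseteq\mathrm{tp}(P')$. It maps to $C[M]$, so $\mathrm{tp}(P')\subseteq\tau$. If this map has a section, then $D_u\subseteq S$ and, by (1), $S$ has a connecting edge from $D_u$ to a good vertex. In that case $u$ is good. If it has no section, Lemma 7(3) places $\mathrm{tp}(P')$ inside a member of $\mathcal F$. This proves the claim.

Now take a tree that entails $Q$ and maps to $S$, and make the same replacements at the hole of $C_0$. The result entails $Q$ and maps to $C_0[M]$, so the map has a section. Hence $C_0\subseteq S$ and $v_0$ is good, as required.

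The minimal supports in $D$ thus correspond to the simple paths from $v_0$ to $v_1$. Their number is the sum of the scores of all assertions. ∎

## 6 Narrow OMQs

In Sections 6.1–6.4, $Q$ is narrow with bound $b$, and $d=b(b+2)+1$.

A *match* in $S$ is a homomorphism from a critical tree to $S$. It *traverses* the images of the trunk edges. Let $\mathsf{sat}(S)\in\{0,1\}$ indicate that $S$ has a match. Let $\mathsf{red}(S)$ indicate that the image of some match omits an assertion of $S$. Then $\Phi=\mathsf{sat}-\mathsf{red}$.

To *loosen* role assertions is to replace their objects by fresh individuals, without identifying objects that were distinct. We use two observations repeatedly.

- **(M)** If $S'\to S$ is bijective on assertions, then $\mathsf{sat}(S')\le\mathsf{sat}(S)$ and $\mathsf{red}(S')\le\mathsf{red}(S)$.
- **(L)** A match survives the loosening of assertions that it does not traverse, because pendant edges can follow their images. Together with (M), this shows that splitting a sink changes neither $\mathsf{sat}$ nor $\mathsf{red}$.

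### 6.1 Matches Cross Cuts Rarely

**Lemma 12.** *The trunk nodes of a critical tree are covered by at most $b(b+1)$ directed paths of $\Gamma$-edges, called strands. For any $\Gamma$-order of $S$ and any individual $p$, a match in $S$ traverses fewer than $d$ assertions $r(x,y)$ with $y\preceq x$ or $x\preceq p\prec y$.*

*Proof.* Take the at most $b$ root-to-leaf paths of the trunk, and delete the edges outside $\Gamma$. This gives the strands. A match is strictly increasing along each strand, so each strand contributes at most one assertion of the stated kind. The deleted edges contribute at most $b$ more. ∎

Fix a cut $(U,V)$ with $U\ne\emptyset$, and let $p$ be the last subject of $U$. Only $p$ can be a subject on both sides. A *bridge* is a role assertion on one side whose object differs from $p$ and is a subject on the other side. The *upper end* of a bridge is its subject if it lies in $U$, and its object if it lies in $V$. Its other endpoint is the *lower end*. By Lemma 12, applied in $U\cup V$, a match in any gluing traverses fewer than $d$ bridges.

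We abbreviate $\mathsf{sat}(U\oplus_JV)$ to $\mathsf{sat}(J)$, and likewise for $\mathsf{red}$ and $\Phi$. By (M), $\mathsf{sat}$ and $\mathsf{red}$ are monotone in $J$. A *minterm* of a monotone function is a minimal set on which it equals 1.

**Lemma 13.** *A match in $U\oplus_JV$ survives the removal from $J$ of any individual that is neither $p$ nor the object of a traversed bridge. In particular, the minterms of $\mathsf{sat}$ and $\mathsf{red}$ have size at most $d$.*

*Proof.* Such an individual $y$ is a subject on at most one side. Up to isomorphism, removing it from $J$ loosens the assertions with object $y$ on a side where $y$ is not a subject. These assertions are untraversed bridges or lead to a sink, so (L) applies. ∎

Call a role a *trunk role* if it labels a trunk edge of some critical tree.

**Proposition 14.** *If $Q$ is narrow and its critical trees have boundedly many pendant edges with trunk roles, then $\mathrm{cs}_\Gamma(Q)$ is finite.*

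*Proof.* By Lemma 13, $\Phi(J)$ depends only on $p$ and on the objects of bridges with trunk roles. Unless this function is constantly 0, some gluing is the image of a match. Every such bridge is then traversed by this match or is the image of a pendant edge with a trunk role. So the function depends on boundedly many variables. ∎

**Example 15.** For $\Gamma=\{r\}$, Proposition 14 applies to $\mathcal T_1$, which has no pendant edges, and to $\mathcal T_3$, where $s$ is not a trunk role. For $\Gamma=\{r,s\}$, the query given by $\mathcal T_4$ is also narrow, but now $s$ is a trunk role. △

### 6.2 Interchangeable Connections

In Sections 6.2 and 6.3, we assume that $\mathrm{cs}_\Gamma(Q)$ is infinite.

**Lemma 16.** *For every $N$ there are a cut, a set $J\subseteq Y$ with $|J|\le2d$, and pairwise disjoint nonempty sets $B_1,\dots,B_N\subseteq Y\setminus J$ of size at most $d$, such that one of the following holds.*

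- **(A)** *$\Phi(J)=1$, and $\mathsf{red}(J\cup B_i)=1$ for all $i$.*
- **(B)** *$\mathsf{sat}(J)=0$, and $\Phi(J\cup B_i)=1$ for all $i$.*

*Proof.* Assume $N\ge 2$. Choose a cut and a set $J_0$ with sufficiently many disjoint sensitive blocks $Z_i$, and put $J_i=J_0\mathbin{\triangle} Z_i$.

Suppose $\Phi(J_0)=1$, and fix a minterm $X_0\subseteq J_0$ of $\mathsf{sat}$. Discard the at most $d$ blocks that meet $X_0$. For the remaining blocks, $\mathsf{sat}(J_i)=1$ and hence $\mathsf{red}(J_i)=1$. Choose minterms $X_i\subseteq J_i$ of $\mathsf{red}$. Since $\emptyset\ne X_i\setminus J_0\subseteq Z_i$, they are distinct.

By the sunflower lemma, $N$ of the sets $X_i$ have a common pairwise intersection $X$, and necessarily $X\subseteq J_0$. Then $J=X\cup X_0$ and $B_i=X_i\setminus J$ satisfy (A).

Suppose instead that $\Phi(J_0)=0$, so that $\Phi(J_i)=1$. If $\mathsf{red}(J_0)=1$, every block must meet a fixed minterm of $\mathsf{red}$ inside $J_0$. This is impossible with more than $d$ blocks, so $\mathsf{sat}(J_0)=0$. Apply the same sunflower argument to minterms $X_i\subseteq J_i$ of $\mathsf{sat}$. Then $J=X$ and $B_i=X_i\setminus X$ satisfy (B). ∎

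**Lemma 17.** *Let $E_i$ be the set of bridges with object in $B_i$. In Lemma 16, we may also require the following.*

1. *Every element of $B_i$ is the object of a bridge, $|E_i|\le d$, and $p$ is not an end of any bridge in $E_i$.*
2. *The sets $B_i$ are ordered as tuples, and the pointed ABoxes $(U;c,J,B_i)$ all have the same theory.*
3. *Each $E_i$ is listed as $e_{i,1},\dots,e_{i,d}$, with repetitions allowed. For each $a$, the upper ends of $e_{1,a},\dots,e_{N,a}$ form a strictly monotone sequence for $\prec$, and so do the lower ends.*

*Proof.* Start with many more than $N$ sets, and discard the one containing $p$, if any. For each $i$, fix a match $m_i$ witnessing $\mathsf{red}(J\cup B_i)=1$ in case (A), or $\mathsf{sat}(J\cup B_i)=1$ in case (B).

Remove from $B_i$ all individuals that are not objects of bridges traversed by $m_i$. By Lemma 13 and (M), condition (A) or (B) persists. In particular, $B_i$ stays nonempty.

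Next, loosen the bridges of $E_i$ that $m_i$ does not traverse. In a gluing that avoids $B_i$, this only splits sinks. In the gluing at $J\cup B_i$, the match $m_i$ survives and $\mathsf{red}$ cannot increase. So the condition persists again, and now $|E_i|\le d$.

Some gluing is a minimal support, so each individual is the subject of at most $\Delta$ assertions on each side. It is therefore an end of bridges from at most $2\Delta+1$ sets $E_i$. Passing to a subsequence, we obtain item 1 by discarding boundedly many indices, item 2 by (F3), and item 3 by the Erdős–Szekeres theorem. ∎

We can now reconnect the two sides. For a partial matching $\pi\subseteq[N]\times[N]$, define $S(\pi)$ as follows. Start from $U\oplus_JV$. For each $(i,j)\in\pi$, identify the copy of $B_i$ in $U$ coordinatewise with $B_j$ in $V$.

By items 1 and 2, corresponding coordinates are subjects on the same side, and on that side only. The pair $(i,j)$ therefore just redirects bridges. Those in $E_i\cap U$ now lead to lower ends of $E_j$, and those in $E_j\cap V$ now lead to upper ends of $E_i$. This has three consequences.

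- No assertions are merged, since $p$ is not an end of these bridges. By (M), $\mathsf{sat}$ and $\mathsf{red}$ are monotone in $\pi$.
- $S(\pi)$ is $\Gamma$-acyclic. Order the subjects as before, putting the $U$-copy of $p$ first if $p$ has two copies, and put the sinks last. Redirected bridges of $U$ go forwards, and bridges of $V$ have roles outside $\Gamma$.
- By (F3), $S(\{(i,j)\})$ has the same values of $\mathsf{sat}$ and $\mathsf{red}$ as $U\oplus_{J\cup B_j}V$.

### 6.3 Patterns of Large Treewidth

Let $F$ be an ABox and $K$ a set of *fixed* individuals that contains $c$. A *fracture* of $F$ partitions the occurrences of each individual outside $K$ into blocks, and turns each block into a separate individual. Under refinement, the fractures form a product of partition lattices with top element $F$. Möbius inversion defines integers $\beta(F')$ by
$$\Phi(F')=\sum_{F''\le F'}\beta(F'').\tag{2}$$

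Let $R$ be the set of assertions of $F$ that use only fixed individuals. We regard $R$ as pointed by $c$ and the fixed individuals occurring in $F\setminus R$. We call $(F,K)$ a *pattern* if

- $F$ is $\Gamma$-acyclic,
- $\beta(F)\ne0$, and
- there are arbitrarily large pointed ABoxes with the same theory as $R$.

The *graph* of the pattern has the individuals outside $K$ as vertices. Two distinct vertices are adjacent if they occur in a common assertion.

**Lemma 18.** *If $Q$ is narrow and $\mathrm{cs}_\Gamma(Q)$ is infinite, then for every $t$ there is a pattern whose graph has a $K_{t,t}$ minor.*

*Proof.* Choose $g$ large in terms of $t$, and put $n=g^2$. We call the elements of $[g]\times[g]$ *cells*. Apply Lemma 17 with $N$ a multiple of 3 that is large in terms of $n$.

**Step 1: arranging the connections.** A *layout* assigns to each cell $z$ a pair $(i_z,j_z)$ of indices from the middle third of $[N]$, such that $i_z$ increases in row-major order and $j_z$ increases in column-major order. We find a layout and a matching $\pi_0$ compatible with it such that the ABoxes
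$$S_Z=S\big(\pi_0\cup\{(i_z,j_z)\mid z\in Z\}\big)$$
satisfy
$$\Phi(S_Z)\ne\Phi(S_\emptyset)\quad\text{for every nonempty set }Z\text{ of cells}.\tag{3}$$

In case (A), any layout works with $\pi_0=\emptyset$.

In case (B), choose intervals $I_1<\dots<I_n$ of length $n$ in the middle third. Give the cell with row-major rank $u$ and column-major rank $v$ the box $I_u\times I_v$. Process the cells in turn, each time adding a pair from the cell's box that keeps $\mathsf{red}=0$. The first step always succeeds and makes $\mathsf{sat}=1$. If all steps succeed, we have the desired layout with $\pi_0=\emptyset$.

Otherwise, let $\pi_0$ consist of the pairs chosen before the first failure. Then $S(\pi_0)$ is a minimal support, and adding any pair from the failing box makes $\mathsf{red}=1$. Any layout inside that box satisfies (3).

**Step 2: choosing the fixed individuals.** We select at most $n+1$ matches. If $\Phi(S_\emptyset)=1$, take a match in $S_\emptyset$ and, for each cell $z$, a match witnessing $\mathsf{red}(S_{\{z\}})=1$. Otherwise, take a match in each $S_{\{z\}}$.

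In all the ABoxes $S_Z$, loosen every role assertion that none of these matches traverses, giving it a sink of its own. By (M) and (L), property (3) persists. Let $S$ be the ABox $S_Z$ for the set $Z$ of all cells.

Let $q$ be the last of the lower ends of the bridges $e_{j,a}$ with $j$ in the middle third. By Lemma 17(3), at least $N/3$ subjects come after $q$. Let $K$ consist of these subjects, the sinks attached to them, and $c$.

Consider an assertion outside $R$ that contains an element of $K\setminus\{c\}$. It was not loosened, and exactly one of its endpoints comes after $q$. By Lemma 12, there are at most $(n+1)d$ such assertions. So $R$ has at most $(n+1)d+1$ distinguished individuals, and at least $N/3-(n+1)d$ assertions.

There are finitely many theories with that many distinguished individuals. Those realized only by ABoxes of bounded size thus admit a common size bound, which depends on $n$ but not on $N$. For large $N$, the size of $R$ exceeds this bound. Hence $R$ meets the third condition on patterns. The pointed ABox $R$ is the same in all fractures of $S$, and these fractures are all $\Gamma$-acyclic.

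**Step 3: a nonzero coefficient.** The individuals glued for the cells lie outside $K$, so each $S_Z$ is a fracture of $S$. Say that a fracture *joins* a cell $z$ if one of its blocks, at an individual glued for $z$, contains occurrences from both $U$ and $V$. Then $F\le S_Z$ iff $F$ joins no cell outside $Z$. By (2) and (3),
$$\sum_{F\text{ joins every cell}}\beta(F)\ =\ \sum_Z(-1)^{n-|Z|}\,\Phi(S_Z)\ =\ \pm1 .$$
Fix a fracture $F$ that joins every cell and has $\beta(F)\ne0$. Then $(F,K)$ is a pattern.

**Step 4: the minor.** No sink of $F$ outside $K$ has two occurrences. Indeed, by (L), $\Phi$ does not depend on how the occurrences of a sink are partitioned, so Möbius inversion would give $\beta(F)=0$.

A block joining a cell $z$ therefore contains a subject occurrence, as well as the object occurrence of a bridge. So $F$ has an edge $f_z$ between two subjects. For some $a$ and $a'$, they lie over the upper end of $e_{i_z,a}$ and the lower end of $e_{j_z,a'}$.

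Since $\beta(F)\ne0$, some fracture of $F$ is a minimal support. Hence $F$ is the image of a critical tree, and the images of its strands cover the subjects of $F$. Colour each cell $z$ by $a$, by $a'$, and by a strand through each endpoint of $f_z$. The number of colours depends only on $Q$ and $\Gamma$. For large $g$, the bipartite Ramsey theorem gives a monochromatic subgrid with $t+1$ rows and $t+1$ columns.

In this subgrid, the upper endpoints lie on one strand. Positions increase strictly along a strand, so by Lemma 17(3) these endpoints appear in row-major order or its reverse. The rows therefore span disjoint subpaths. In the same way, the columns span disjoint subpaths of the strand through the lower endpoints.

The row paths lie before $p$. The column paths lie after $p$ and not after $q$. All these paths are thus disjoint, and they contain no fixed individual except possibly $c$. The edges $f_z$ connect every row path to every column path. Discarding the path that contains $c$, if any, leaves a $K_{t,t}$ minor. ∎

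### 6.4 From Patterns to Scores

**Proposition 19.** *If $Q$ is narrow and $\mathrm{cs}_\Gamma(Q)$ is infinite, then $\mathrm{SVC}^{\mathsf{ms}}_{Q,\Gamma}\notin\mathrm{FP}$ unless FPT = #W[1].*

*Proof.* Let $(F,K)$ be a pattern with graph $H$, and let $\kappa$ be $\Delta b(b+1)$ times the number of individuals of $F$. By Lemmas 8 and 12, every minimal support that maps to $F$ has size at most $\kappa$. Choose nonempty pointed ABoxes $R_1,\dots,R_\kappa$ of distinct sizes with the same theory as $R$.

Below we use only these ABoxes, the $\Gamma$-acyclicity of $F$, and $\beta(F)\neq0$. All these conditions are decidable. The graphs $H$ that admit such data therefore form a recursively enumerable class, and the data can be found from $H$ by search. By Lemma 18, this class has unbounded treewidth. We reduce from the problem in (F4).

**Encoding the graph.** Let $G$ be $H$-coloured. Build an ABox $D$ on the vertices of $G$ and the individuals of $K$. For each assertion of $F$, include every assertion obtained by substituting for each non-fixed individual a vertex of its colour. When the assertion has two distinct non-fixed individuals, require the two vertices to be adjacent in $G$.

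Then $D$ maps to $F$, so it is $\Gamma$-acyclic. The *colour* of an assertion of $D$ is its image in $F$. Writing $\hom$ for the number of colour-preserving homomorphisms, we have $\hom(F,D)=\hom(H,G)$.

Let $D_L$ be obtained by replacing each vertex of $G$ with $L$ copies, and each assertion with all its versions over these copies. This ABox also maps to $F$. A subset of $D_L$ is *colourful* if it has exactly one assertion of each colour. Such a subset is isomorphic to the fracture of $F$ that records which occurrences receive equal individuals. By (2), the number of colourful minimal supports in $D_L$ is
$$\sum_{F'\le F}\beta(F')\hom(F',D_L)\ =\ \sum_{F'\le F}\beta(F')\,L^{v(F')}\hom(F',D),$$
where $v(F')$ is the number of non-fixed individuals of $F'$.

This is a polynomial in $L$ of degree at most $2|F|$. Since $F$ is the unique fracture minimizing $v$, the coefficient of $L^{v(F)}$ is $\beta(F)\hom(H,G)$. It remains to count colourful minimal supports for $L\le2|F|+1$.

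**Using the oracle.** Let $N_k$ be the number of minimal supports of size $k$ in $D_L$ that use every colour. They all contain $R$, and the colourful ones are counted by $N_{|F|}$.

For $t\le\kappa$, replace $R$ in $D_L$ by $R_t$, glued along the distinguished individuals. By (F3), the result is $\Gamma$-acyclic, and $\Phi(S_0\cup R)=\Phi(S_0\cup R_t)$ for every $S_0\subseteq D_L\setminus R$.

Give each assertion of $R_t$ a colour of its own, and fix $\alpha\in R_t$. For every set of colours other than that of $\alpha$, delete the assertions with those colours and ask for the score of $\alpha$. Inclusion–exclusion over these sets yields
$$\sum_{k=|F|}^{\kappa}\frac{N_k}{k-|R|+|R_t|}.$$
As $t$ varies, these equations contain an invertible Cauchy system, which determines $N_{|F|}$.

The number of oracle calls is bounded by a computable function of $H$. The running time is bounded by such a function times a fixed polynomial in $|G|$. So a polynomial-time algorithm for the scores would give FPT = #W[1]. ∎

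### 6.5 Putting Everything Together

*Proof of Theorem 2.* Item 1 follows from Theorem 6. For item 2, use Proposition 19 if $Q$ is narrow. If $Q$ is wide, use Proposition 11, noting that a polynomial-time algorithm for a #P-hard problem would imply FPT = #W[1]. ∎

*Proof of Theorem 3.* We first show that critical trees have no pendant edges. Suppose that $r(x,y)$ is pendant in a critical tree $P$. By minimality, $\mathcal T$ and $P\setminus\{r(x,y)\}$ have a model in which $A(c)$ fails.

Interpret $y$ as a new element with no concept names and no successors, reached from $x$ by $r$ and its super-roles. No $\top$-free concept holds at the new element, so all $\top$-free concepts keep their extensions. The extensions of right-hand sides can only grow. We obtain a model of $\mathcal T$ and $P$ in which $A(c)$ fails, a contradiction.

If $Q$ is narrow, Proposition 14 and Theorem 6 now give tractability. If $Q$ is wide, Proposition 11 gives #P-hardness. Narrowness is decidable, as observed in Section 5.1. ∎

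*Proof of Corollary 4.* Let $\Gamma=\emptyset$. If $Q$ is narrow, its critical trees have boundedly many trunk edges and bounded degree. There are then finitely many of them up to isomorphism, and their disjunction is a UCQ-rewriting by Lemma 8(1). A non-rewritable $Q$ is therefore wide, and Proposition 11 applies. ∎

## 7 Conclusion and Future Work

On acyclic data, WSMS scores can be computed in polynomial time for some recursive OMQs. Assuming FPT ≠ #W[1], finite cut sensitivity identifies exactly the $\mathcal{ELH}$ instance queries whose standard WSMS is tractable, for every choice of acyclic roles.

Two questions remain for narrow queries whose TBoxes use $\top$ on left-hand sides. We have not shown that their intractable cases are #P-hard, nor that finiteness of their cut sensitivity is decidable. It would also be useful to treat conjunctive queries and inverse roles. Theorem 6 already applies to such OMQs when they are MSO-definable and have finite cut sensitivity, but our lower bounds rely on derivations being trees directed away from the queried individual.

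## References

Baader, F.; Brandt, S.; and Lutz, C. 2005. Pushing the EL envelope. In *IJCAI*.

Beals, R.; Buhrman, H.; Cleve, R.; Mosca, M.; and de Wolf, R. 2001. Quantum lower bounds by polynomials. *J. ACM* 48(4).

Bienvenu, M.; Figueira, D.; and Lafourcade, P. 2025a. Shapley revisited: Tractable responsibility measures for query answers. In *PODS*. arXiv:2503.22358.

Bienvenu, M.; Figueira, D.; and Lafourcade, P. 2025b. Tractable responsibility measures for ontology-mediated query answering. In *KR*. arXiv:2507.23191.

Bienvenu, M.; Figueira, D.; and Lafourcade, P. 2026. How hard is it to decide if a fact is relevant to a query? In *KR*. arXiv:2604.22422.

Curticapean, R.; Dell, H.; and Marx, D. 2017. Homomorphisms are a good basis for counting small subgraphs. In *STOC*.

Curticapean, R., and Marx, D. 2014. Complexity of counting subgraphs: Only the boundedness of the vertex-cover number counts. In *FOCS*.

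Dalmau, V., and Jonsson, P. 2004. The complexity of counting homomorphisms seen from the other side. *Theor. Comput. Sci.* 329.

de Oliveira Oliveira, M. 2013. Subgraphs satisfying MSO properties on z-topologically orderable digraphs. In *IPEC*. arXiv:1303.4443.

Livshits, E.; Bertossi, L.; Kimelfeld, B.; and Sebag, M. 2021. The Shapley value of tuples in query answering. *Log. Methods Comput. Sci.* 17(3).

Lutz, C., and Sabellek, L. 2017. Ontology-mediated querying with the description logic EL: Trichotomy and linear Datalog rewritability. In *IJCAI*.

Makowsky, J. A. 2004. Algorithmic uses of the Feferman–Vaught theorem. *Ann. Pure Appl. Logic* 126.

Nešetřil, J., and Tardif, C. 2000. Duality theorems for finite structures (characterising gaps and good characterisations). *J. Comb. Theory B* 80(1).

Nisan, N. 1991. CREW PRAMs and decision trees. *SIAM J. Comput.* 20(6).

Roth, M.; Schmitt, J.; and Wellnitz, P. 2021. Detecting and counting small subgraphs, and evaluating a parameterized Tutte polynomial: Lower bounds via toroidal grids and Cayley graph expanders. In *ICALP*.

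ten Cate, B., and Dalmau, V. 2022. Conjunctive queries: Unique characterizations and exact learnability. *ACM Trans. Database Syst.* 47(4).

Thapa, R. B., and Staab, S. 2026. Causality and minimal supports in recursive Datalog. In *RuleML+RR*. arXiv:2607.16443.

Valiant, L. G. 1979. The complexity of enumeration and reliability problems. *SIAM J. Comput.* 8(3).
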